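\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{{\bf 1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Oscillating Gaussian Processes with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the process $X_t=\alpha_+Y_t\1_{Y_t>0}+\alpha_-Y_t\1_{Y_t<0}$ when nothing is known about the covariance of the stationary Gaussian process $Y$. The two parameters can then no longer be estimated separately, but we show that their ratio can. On a fixed interval where the path changes sign, $n$ observations give the rate $n^{-1/2}$ for every continuous $Y$, with finite sample confidence intervals. On a long record the same rate holds up to logarithms, however slowly the covariance tends to zero. Moreover, if neither sign is rare, a polynomial rate holds uniformly over all non-singular covariances and all sampling steps. The key tool is a concentration inequality for Hankel determinants. It also gives a $\sqrt n$-consistent estimator of the index of a self-similar Gaussian process with unknown covariance.
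\end{abstract}

\maketitle

\section{Introduction}
Models in which the size of the fluctuations depends on the sign of the state arise from stochastic differential equations with a discontinuous diffusion coefficient. For Brownian noise, Lejay and Pigato \cite{LP} estimated the two values of the coefficient from high frequency data. For fractional noise, Garz\'on, Le\'on and Torres \cite{GLT} found that the solution is a piecewise linear function of the noise. This led Ilmonen, Torres and Viitasaari \cite{ITV} to the \emph{oscillating Gaussian process}
\begin{equation}\label{eq:X}
X_t=\alpha_+Y_t\1_{Y_t>0}+\alpha_-Y_t\1_{Y_t<0},\qquad \alpha_+,\alpha_->0,
\end{equation}
where $Y$ is a centered stationary Gaussian process with variance one and covariance function $r$. Their moment estimators are consistent on $[0,T]$, as $T\to\infty$, if $r(t)\to0$. The accuracy is governed by $r$: the error is of order $T^{-1/2}$ for integrable $r$, and of order $T^{H-1}$ if $r(t)\sim ct^{2H-2}$ with $\frac12<H<1$.

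Related methods also rely on information about the dependence. Quadratic variation estimators of scale on a fixed interval \cite{IL,An,ABLN} use a power expansion of the variogram, or of one of its derivatives, at the origin. The results on transformed processes in \cite{BBFK,ZLPP} use decay of correlations. Such information seems indispensable, because a time average of a general stationary Gaussian sequence need not concentrate at all.

We ask what can be learned about \eqref{eq:X} with no information on $r$. The separate values of $\alpha_+$ and $\alpha_-$ are then lost (Remark \ref{rem:necessary}). We show that the strength of the oscillation,
$$
\theta=\alpha_+/\alpha_-,
$$
is not. We estimate it at the rate $n^{-1/2}$ on a fixed interval, whether the paths are rough, analytic or without any scaling behaviour. On a long record we replace the rate $T^{H-1}$ by $T^{-1/2}$, up to logarithms, assuming only that $r(t)\to0$. Finally, we prove an error bound that holds uniformly over all non-singular covariances. None of the estimators uses $r$. We know of no earlier bounds of this kind, even for comparing the scales of two segments of a stationary Gaussian sequence.

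We use two statistics. The first is the logarithm of a Hankel determinant of the data. It resembles the log-periodogram estimator of the innovation variance of Davis and Jones \cite{DJ}, but it concentrates for every spectral measure. Concentration of random determinants has been studied for other ensembles, see \cite{CV,BBM}. Our proof rests on Carath\'eodory's representation of a Toeplitz matrix by finitely many frequencies, familiar from Pisarenko's method \cite{Pi}. The second statistic measures the smoothness of the empirical distribution function. Here the underlying estimate is a finite sample version of Berman's Fourier analysis of local times \cite{Be}. It agrees with the result of Dehling and Taqqu \cite{DT} that the leading error of the empirical distribution function of a long memory Gaussian sequence is a smooth function. The uniform bound comes from showing that one of the two statistics is always informative.

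The article proceeds as follows. Section \ref{sec:basic} establishes the properties of the two statistics. In Section \ref{sec:calibration} we define the estimators, state and prove the main theorems, and then treat self-similar processes and models with several regions. Section \ref{sec:discussion} lists some open questions.

\section{Hankel determinants and empirical distributions}\label{sec:basic}
In this section $(Y_j)_{j\in\mathbb Z}$ is any centered stationary Gaussian sequence with variance one, covariance $r$ and spectral measure $\mu$ on the unit circle. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

\begin{definition}
For $y\in\R^{2p-1}$ we set
$$
D(y)=\det\,(y_{i+j-1})_{i,j=1}^p,\qquad S(y)=\frac1p\log|D(y)|.
$$
\end{definition}
Taking common factors out of the rows and columns gives, for real $b$ and $c\neq0$,
\begin{equation}\label{eq:equiv}
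S\big((ce^{bj}y_j)_{j=1}^{2p-1}\big)=\log|c|+bp+S(y).
\end{equation}
We first determine when $S$ is finite.

\begin{lemma}\label{lem:rank}
If the support of $\mu$ has at least $p$ points, then $D(Y_1,\dots,Y_{2p-1})\ne0$ almost surely. Otherwise, almost surely, $(Y_j)$ is a linear combination of fewer than $p$ sequences $(z^j)$ with $|z|=1$, and the determinant vanishes. Such a combination is determined by any $2p-1$ consecutive terms.
\end{lemma}
\begin{proof}
The vector $(Y_1,\dots,Y_{2p-1})$ has a density on a subspace $V$. If $c\perp V$, then $\int|\sum_jc_jz^j|^2\mu(dz)=0$. Thus the complexification of $V$ contains $(z^j)_j$ for every $z$ in the support of $\mu$. At the sum of $p$ distinct such vectors, $|D|$ is the squared modulus of a Vandermonde determinant. Hence the polynomial $D$ does not vanish identically on $V$, which proves the first claim. The second follows from the spectral representation, since the Hankel matrix of $(z^j)$ has rank one. Finally, the difference of two such combinations involves at most $2p-2$ values of $z$. By the Vandermonde formula it cannot have $2p-1$ consecutive zeros unless it is zero.
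\end{proof}

\begin{lemma}\label{lem:poly}
Let $\xi\sim\mathcal N(0,1)$ and let $P\not\equiv0$ be a polynomial of degree at most two. Then, for $|\lambda|\le\frac18$,
$$
\E\exp\big\{\lambda(\log|P(\xi)|-\E\log|P(\xi)|)\big\}\le e^{C\lambda^2}.
$$
\end{lemma}
\begin{proof}
For $z\in\mathbb C$ put $W=|\xi-z|/(1+|z|)$, so that $W\le1+|\xi|$. For $u\le\frac12$, the event $W\le u$ confines $\xi$ to an interval of length at most $2u(1+|z|)$, on which $|\xi|\ge(|z|-1)/2$. Thus $\PP(W\le u)\le Cu$ uniformly in $z$, and $\E e^{|\log W|/2}\le C$. The variable $U_z=\log W-\E\log W$ therefore satisfies, for $|s|\le\frac14$,
$$
\E e^{sU_z}\le1+\frac{s^2}2\E\big(U_z^2e^{|U_z|/4}\big)\le e^{Cs^2}.
$$
The centered version of $\log|P(\xi)|$ is the sum of $U_z$ over the roots of $P$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

The mean of $S$ depends on $r$ in a complicated way. The next result shows that its fluctuations are small regardless of $r$.

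\begin{proposition}\label{prop:conc}
There is an absolute constant $C_0$ with the following property. If $S=S(Y_1,\dots,Y_{2p-1})$ is almost surely finite, then for all $u>0$
$$
\PP\left(|S-\E S|>C_0\Big(\sqrt{\frac up}+\frac up\Big)\right)\le2e^{-u}.
$$
In particular, $\operatorname{Var}S\le C/p$.
\end{proposition}
\begin{proof}
Put $q=2p-1$. The vector $(r(k))_{k=1}^{q-1}$ lies in the convex hull of the compact curve $\{(\cos k\omega)_{k=1}^{q-1}:0\le\omega\le\pi\}$. By Carath\'eodory's theorem it is a convex combination of $q$ points of the curve, say with weights $w_l$ and frequencies $\omega_l$. Hence, without changing the law of $(Y_1,\dots,Y_q)$, we may assume that
$$
Y_j=\sum_{l=1}^q\sqrt{w_l}\,(\xi_{2l-1}\cos j\omega_l+\xi_{2l}\sin j\omega_l),\qquad 1\le j\le q,
$$
where $\xi_1,\dots,\xi_{2q}$ are independent standard normal variables. The Hankel matrices of $(\cos j\omega)_j$ and $(\sin j\omega)_j$ have rank at most two. Consequently $D$ is a non-zero polynomial in fewer than $4p$ independent variables, and its degree in each of them is at most two.

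As the logarithm of a non-zero polynomial, $G=\log|D|$ is integrable. Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$ and let $\E_k$ denote integration in $\xi_k$ alone. The martingale differences of $G$ are $\Delta_k=\E(G-\E_kG\mid\mathcal F_k)$. For $|\lambda|\le\frac18$, Jensen's inequality and Lemma \ref{lem:poly} give
$$
\E(e^{\lambda\Delta_k}\mid\mathcal F_{k-1})\le\E\big(\E_ke^{\lambda(G-\E_kG)}\mid\mathcal F_{k-1}\big)\le e^{C\lambda^2}.
$$
Thus $\E e^{\lambda(G-\E G)}\le e^{Cp\lambda^2}$. Markov's inequality with $|\lambda|=\min(\frac18,\sqrt{u/p})$ proves the claim.
\end{proof}

We turn to the second statistic. For $z\in\R^n$ let $F_z(x)=\frac1n\sum_j\1_{z_j\le x}$.

\begin{definition}
Let $0<\eps\le1/e$. A vector $z$ is \emph{$\eps$-smooth} if $\sup_{x\in\R}|F_z(x)-f(x)|\le\eps$ for some entire function $f$ of exponential type at most one.
\end{definition}
If $z$ is $\eps$-smooth, then so is $-z$. We use two classical facts \cite[Chapters 6 and 11]{Bo}: if $f$ has exponential type at most one and $|f|\le K$ on $\R$, then
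\begin{equation}\label{eq:bern}
|f(x+iy)|\le Ke^{|y|},\qquad|f'(x)|\le K,\qquad x,y\in\R.
\end{equation}
The next lemma shows that a dilated Gaussian sample is smooth. It requires no decay of correlations.

\begin{lemma}\label{lem:smooth}
Let $2\le m\le n$, and suppose that $\|Y_k-Y_0\|_2\ge\eta>0$ for $1\le k<m$. Put $\kappa=\sqrt{8\log n}/\eta$. Then $\kappa(Y_1,\dots,Y_n)$ is $\eps$-smooth with probability at least $1-C\log n/(\eps\sqrt m)$.
\end{lemma}
\begin{proof}
Put $z_j=\kappa Y_j$ and $\varphi(u)=\frac1n\sum_je^{iuz_j}$. For $|u|\ge\frac12$ and $0<|j-l|<m$ we have
$$
0<\E e^{iu(z_j-z_l)}\le e^{-\kappa^2\eta^2/8}=1/n.
$$
Hence a sum of at most $m$ consecutive terms $e^{iuz_j}$ has $L^2$ norm at most $\sqrt{2m}$. Splitting $\{1,\dots,n\}$ into at most $2n/m$ such blocks gives $\E|\varphi(u)|\le\sqrt{8/m}$ for $|u|\ge\frac12$.

Fix a smooth even function $\chi:\R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $h$ be its inverse Fourier transform, and set $f=F_z*h$. Then $f$ has exponential type at most one and bounded variation on $\R$, it has the same limits at $\pm\infty$ as $F_z$, and $|f'|\le\|h\|_\infty$. Its Fourier--Stieltjes transform is $\varphi\chi$. Esseen's smoothing inequality \cite[Chapter V]{Pe} gives
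$$
\|F_z-f\|_\infty\le C\int_{-n}^n\frac{|\varphi(u)|(1-\chi(u))}{|u|}\,du+\frac{C\|f'\|_\infty}n.
$$
The expectation of the right-hand side is at most $C\log n/\sqrt m$, and we conclude by Markov's inequality.
\end{proof}

Conversely, a kink at zero destroys smoothness unless few observations lie near zero. We write $z^\pm=\max(\pm z,0)$ coordinatewise.

\begin{lemma}\label{lem:kink}
Suppose that $z$ and $\tilde z=b_+z^+-b_-z^-$ are both $\eps$-smooth, where $b_->0$ and $0<b_+\le1$. Put $A=\log(1/\eps)$, let $\eps\le L\le A$, and let $M$ be the proportion of coordinates of $z$ in $(-L,0)$. If $M\ge\beta:=16\eps e^{3\sqrt{AL}}$, then
$$
|\log(b_+/b_-)|\le A\beta/M.
$$
\end{lemma}
\begin{proof}
Let $f$ and $\tilde f$ approximate $F=F_z$ and $\tilde F=F_{\tilde z}$, and put $t=b_+/b_-$. We may assume that $t\ne1$. Note that $\tilde F(b_+x)$ equals $F(x)$ for $x\ge0$ and $F(tx)$ for $x\le0$.

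The function $g(w)=f(w)-\tilde f(b_+w)$ has exponential type at most one. It is bounded by $2\eps$ on $[0,\infty)$ and by $2$ on $\R$. By \eqref{eq:bern}, $|g|\le2e^A=2\eps e^{2A}$ on the circle $|w|=A$. Consider the disc $|w|<A$ slit along $[0,A)$. The map $\sqrt{w/A}$ onto a half disc shows that the harmonic measure of the circle, seen from $x\in(-A,0)$, is $\frac4\pi\arctan\sqrt{|x|/A}$. Since $\log|g|$ is subharmonic,
$$
|g(x)|\le2\eps\exp\Big(\frac8\pi\sqrt{A|x|}\Big)\le2\eps e^{3\sqrt{AL}},\qquad-L\le x\le0.
$$
It follows that $|F(x)-F(tx)|\le\beta/4$ on $[-L,0]$. The same holds with $s=\min(t,1/t)$ in place of $t$: if $t>1$, apply the bound at $x/t$.

Let $K=\lceil\log(L/\eps)/|\log t|\rceil$. Then $K\le1+2A/|\log t|$ and $s^KL\le\eps$. Summing over the points $-L,-sL,\dots,-s^{K-1}L$ gives $F(-s^KL)-F(-L)\le K\beta/4$. Since $|f'|\le2$, we also have $F(0)-F(-s^KL)\le4\eps\le\beta/4$. Therefore
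$$
M\le(K+1)\frac\beta4\le\frac\beta2+\frac{A\beta}{2|\log t|},
$$
and the claim follows from $\beta\le M$.
\end{proof}

\section{Model calibration without the covariance}\label{sec:calibration}
We observe \eqref{eq:X} at $n$ equally spaced times. We denote the observations by $X_1,\dots,X_n$, and $r$ is now the covariance of the sampled sequence $(Y_j)$. The sampling step is arbitrary and may depend on $n$. Put
$$
N=\min\big(\#\{j:X_j>0\},\#\{j:X_j<0\}\big).
$$
A set $I$ of indices is called \emph{positive} if $X_j>0$ for all $j\in I$, and \emph{negative} if $X_j<0$ for all $j\in I$. We write $X_I=(X_j)_{j\in I}$.

The first estimator compares two determinants. For $j\ge1$ with $p_j=\lfloor2^{-j-1}n\rfloor\ge1$, the \emph{blocks of level $j$} are
$$
\{2p_j(l-1)+1,\dots,2p_jl-1\},\qquad1\le l\le2^j.
$$
Let $J$ be the lowest level that has both a positive and a negative block, and let $I_+$ and $I_-$ be the first such blocks. We define
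\begin{equation}\label{eq:det-est}
\hat\theta=\exp\{S(X_{I_+})-S(X_{I_-})\}.
\end{equation}
If the determinants vanish, we use Prony's method instead. That is, we extend $X_{I_+}$ to a combination of fewer than $p_J$ exponentials as in Lemma \ref{lem:rank}, and divide its value at the first index of $I_-$ by the observation there. If no level qualifies, we put $J=\infty$ and $\hat\theta=1$.

\begin{theorem}\label{thm:window}
Let $\delta\in(0,1)$ and $u_j=\log(2\cdot4^j/\delta)$. For every $n$, every covariance $r$ and all $\alpha_+,\alpha_->0$,
\begin{equation}\label{eq:ci}
\PP\left(J<\infty,\ \Big|\log\frac{\hat\theta}\theta\Big|>2C_0\Big(\sqrt{\frac{u_J}{p_J}}+\frac{u_J}{p_J}\Big)\right)\le\delta.
\end{equation}
In particular, let $Y$ have continuous paths, let the observation times be $j/n$, $1\le j\le n$, and let $E$ be the event that $Y$ takes both signs on $[0,1]$. Then the sequence $\sqrt n\,(\hat\theta-\theta)\1_E$ is tight.
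\end{theorem}

\begin{remark}
The radius in \eqref{eq:ci} is computed from the data. We thus obtain a confidence interval for $\theta$, and a test of $\alpha_+=\alpha_-$, whose levels are guaranteed for all $n$ and $r$. Outside $E$, one of the two parameters does not affect the data.
\end{remark}

On a long record the runs of constant sign may be short. Our second estimator chooses the rescaling of the two half-lines that makes the empirical distribution smoothest. Among all $a_+,a_->0$ for which $(a_+X_j^+-a_-X_j^-)_{j\le n}$ is $\eps$-smooth, let $(\hat a_+,\hat a_-)$ minimise $a_+a_-$, with ties resolved by the least $a_+$. We define
\begin{equation}\label{eq:hist-est}
\tilde\theta(\eps)=\hat a_-/\hat a_+,
\end{equation}
and put $\tilde\theta(\eps)=1$ if there is no minimiser.

\begin{theorem}\label{thm:long}
Let $\tilde\theta=\tilde\theta(n^{-1/2}\log^2n)$.
\begin{enumerate}
\item If $r$ is fixed and $r(k)\to0$ as $k\to\infty$, then
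$$
\tilde\theta-\theta=O_\PP\big(n^{-1/2}\log^{9/2}n\big).
$$
\item Let $\rho<1$ and $\delta>0$. Uniformly over all $\alpha_+,\alpha_->0$ and all $r$ with $\sup_{k\ge1}r(k)\le\rho$,
$$
\PP\left(N\ge\delta n,\ |\log(\tilde\theta/\theta)|>n^{-1/2}e^{(\log n)^{4/5}}\right)\to0.
$$
\end{enumerate}
\end{theorem}

To cover all covariances at once, we combine the two methods and replace blocks by arithmetic progressions. Let $\gamma=10^{-6}$ and $p=\lceil n^{3\gamma}\rceil$. Suppose that $\{1,\dots,n\}$ contains a positive and a negative progression with the same step and with $2p-1$ terms each. We then define $\theta^*$ by formula \eqref{eq:det-est}, using the first such pair in some fixed ordering. Otherwise we put $\theta^*=\tilde\theta(n^{-2/5})$.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $C$ such that, for all $n\ge13$, all $\alpha_+,\alpha_->0$ and every $r$ for which $(Y_1,\dots,Y_n)$ has a non-singular covariance matrix,
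$$
\PP\left(N\ge n^{1-\gamma},\ |\log(\theta^*/\theta)|>n^{-\gamma}\right)\le Cn^{-\gamma}.
$$
\end{theorem}

\begin{remark}\label{rem:necessary}
No lower bound on the eigenvalues of the covariance matrix is needed, but non-singularity cannot be dropped. Indeed, if $(Y_j)$ has period two and $Y_1,Y_2$ are independent, the sample consists of two numbers only.

Nor can $\theta$ be replaced by $\alpha_+$ or $\alpha_-$. Let $Y_j=(W_j+\sigma\xi)/\sqrt{1+\sigma^2}$ with independent standard normal $\xi,W_j$, and let $\alpha_\pm=c_\pm\sqrt{1+\sigma^2}$. Then $X$ is a fixed function of $(W_j+\sigma\xi)_j$. Hence the laws of the whole sequence $X$ are equivalent for all $\sigma>0$, while $\alpha_\pm$ vary with $\sigma$.
\end{remark}

The exponent $\frac12$ in Theorems \ref{thm:window} and \ref{thm:long} cannot be increased in general, even if $r$ is known. The following result covers white noise, and the Ornstein--Uhlenbeck process sampled with any step.

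\begin{proposition}\label{prop:lower}
Let $r(k)=a^{|k|}$ with $0\le a<1$, and let $t=1+c/\sqrt n$ with $c>0$. The total variation distance between the laws of $(X_1,\dots,X_n)$ under $(\alpha_+,\alpha_-)$ and under $(\alpha_+,\alpha_-/t)$ is at most $c$.
\end{proposition}
\begin{proof}
After a bijection of the data we may take $\alpha_\pm=1$. Let $\Sigma$ be the covariance matrix of $Y=(Y_1,\dots,Y_n)$, and let $V_j=\min(Y_j,0)$. Gaussian integration by parts gives $\E(V^T\Sigma^{-1}Y)=n/2$. By the change of variables formula, the relative entropy of the first law with respect to the second is therefore
$$
\frac n2(t-1-\log t)+\frac{(t-1)^2}2\,\E(V^T\Sigma^{-1}V).
$$
Since $|V_{j+1}-aV_j|\le|Y_{j+1}-aY_j|$, we have
$$
V^T\Sigma^{-1}V=V_1^2+\sum_{j<n}\frac{(V_{j+1}-aV_j)^2}{1-a^2}\le Y^T\Sigma^{-1}Y.
$$
The last variable has mean $n$. Thus the relative entropy is at most $c^2$, and Pinsker's inequality applies.
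\end{proof}

\subsection{Proofs of Theorems \ref{thm:window}, \ref{thm:long} and \ref{thm:uniform}}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Consider a level $j$. If the support of $\mu$ has fewer than $p_j$ points, then on $\{J=j\}$ the extension of $X_{I_+}$ equals $\alpha_+Y$ by Lemma \ref{lem:rank}. In this case $\hat\theta=\theta$ almost surely.

At the remaining levels $S(Y_I)$ is almost surely finite. By stationarity, its mean $s_j$ is the same for all blocks $I$ of level $j$. Proposition \ref{prop:conc} shows that
\begin{equation}\label{eq:blocks}
|S(Y_I)-s_j|\le C_0\big(\sqrt{u_j/p_j}+u_j/p_j\big)
\end{equation}
holds for all blocks of all these levels, outside an event of probability at most $\sum_{j\ge1}2^j\cdot2e^{-u_j}=\delta$. In particular it holds for the blocks selected by the data. By \eqref{eq:equiv},
$$
\log(\hat\theta/\theta)=S(Y_{I_+})-S(Y_{I_-}).
$$
The unknown mean cancels, and \eqref{eq:ci} follows.

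On $E$ there are two closed dyadic intervals, of some common length $2^{-j_0}$, on which $Y$ is positive and negative, respectively. As $n\to\infty$, the time intervals spanned by the blocks of level $j_0$ converge to the dyadic intervals of this length. By continuity, $J\le j_0$ for all large $n$. Thus $J$ and $n/p_J$ are eventually bounded on $E$, and tightness follows from \eqref{eq:ci}.
\end{proof}

The other two proofs use a deterministic error bound. For $x>0$ let $M(x)$ be the smaller of the proportions of $Y_1,\dots,Y_n$ in $(-x,0)$ and in $(0,x)$.

\begin{proposition}\label{prop:hist}
Suppose that $\kappa(Y_1,\dots,Y_n)$ is $\eps$-smooth for some $\kappa>0$, and that $\eps\le\kappa x\le A=\log(1/\eps)$. If $M(x)\ge\beta:=16\eps e^{3\sqrt{A\kappa x}}$, then
$$
|\log(\tilde\theta(\eps)/\theta)|\le A\beta/M(x).
$$
\end{proposition}
\begin{proof}
We first check that the minimiser in \eqref{eq:hist-est} exists. The set of admissible pairs contains $(\kappa/\alpha_+,\kappa/\alpha_-)$, and it is closed in $(0,\infty)^2$ by \eqref{eq:bern} and Montel's theorem. For an admissible pair, the derivative bound in \eqref{eq:bern} gives
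$$
N/n\le2\eps+2a_\pm\max_j|X_j|.
$$
Since $N/n\ge M(x)>2\eps$, both coordinates are bounded away from zero. Hence the admissible pairs with $a_+a_-\le\kappa^2/(\alpha_+\alpha_-)$ form a non-empty compact set, and the minimum is attained.

Put $z_j=\kappa Y_j$ and $b_\pm=\hat a_\pm\alpha_\pm/\kappa$. Then $z$ and $b_+z^+-b_-z^-$ are $\eps$-smooth, $b_+b_-\le1$, and $b_+/b_-=\theta/\tilde\theta(\eps)$. If $b_+\le1$, apply Lemma \ref{lem:kink} to $z$ with $L=\kappa x$. Otherwise $b_-\le1$, and we apply it to $-z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:long}]
In case (1) we have $\rho:=\sup_{k\ge1}|r(k)|<1$, because $|r(k)|=1$ would imply $|r(lk)|=1$ for all $l$. So in both cases Lemma \ref{lem:smooth} applies with $m=n$ and $\eta^2=2(1-\rho)$. The vector $\kappa(Y_1,\dots,Y_n)$ is therefore $\eps$-smooth with probability at least $1-C/\log n$, where $\eps=n^{-1/2}\log^2n$ and $\kappa\asymp\sqrt{\log n}$. Also $A\asymp\log n$. In the rest of this proof constants may depend on $\rho$.

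For (1), take $x=1/(\kappa A)\asymp\log^{-3/2}n$, so that $\beta=16e^3\eps$. On $[-1,1]^2$, the density of $(Y_0,Y_k)$ differs from the product of its marginals by at most $C|r(k)|$. Hence the proportion of the sample in $(0,x)$, or in $(-x,0)$, has mean asymptotic to $x/\sqrt{2\pi}$ and variance at most
$$
\frac xn+\frac{Cx^2}n\sum_{k=1}^n|r(k)|=o(x^2).
$$
Thus $M(x)\ge x/3\ge\beta$ with probability tending to one. Proposition \ref{prop:hist} then bounds the error by $3A\beta/x=O(n^{-1/2}\log^{9/2}n)$.

For (2), take $x=(\log n)^{1/20}$. Then $\kappa x\asymp(\log n)^{11/20}$ and
$$
\beta\le n^{-1/2}\exp\{C(\log n)^{31/40}\}.
$$
By Markov's inequality, the proportion of indices with $|Y_j|\ge x$ tends to zero in probability, uniformly in $r$. Hence $M(x)\ge\delta/2$ on $\{N\ge\delta n\}$, outside an event whose probability tends to zero uniformly. Since $\frac{31}{40}<\frac45$, Proposition \ref{prop:hist} gives the claim.
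\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
By increasing $C$, we may assume that $n$ exceeds an absolute constant.

We begin with the case where a pair of progressions exists. For each progression $I$ with $2p-1$ terms, $Y_I$ is a segment of a stationary Gaussian sequence. It has a density, so $S(Y_I)$ is almost surely finite, and its law depends only on the step of $I$. There are at most $n^2$ progressions. By Proposition \ref{prop:conc} with $u=3\log n$, all of them satisfy
$$
|S(Y_I)-\E S(Y_I)|\le C\sqrt{\log n}\;n^{-3\gamma/2}\le\tfrac12n^{-\gamma}
$$
outside an event of probability at most $2/n$. The two selected progressions have the same step, so their means cancel and $|\log(\theta^*/\theta)|\le n^{-\gamma}$.

It remains to show that, if no pair exists, many observations lie near zero. Let $m=\lceil n^{9/10}\rceil$, let $k$ minimise $\|Y_k-Y_0\|_2$ over $1\le k<m$, and denote the minimum by $\eta>0$. Put
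$$
\eps=n^{-2/5},\qquad A=\tfrac25\log n,\qquad\kappa=\frac{\sqrt{8\log n}}\eta,\qquad x=\frac A{16\kappa}.
$$
With these choices, $\beta=16n^{-1/10}$ in Proposition \ref{prop:hist}. By Lemma \ref{lem:smooth}, $\kappa(Y_1,\dots,Y_n)$ is $\eps$-smooth outside an event of probability at most $Cn^{-1/20}\log n$. Moreover, $x/\eta$ does not depend on the covariance, and
$$
\PP(|Y_{j+k}-Y_j|\ge x)\le e^{-x^2/(2\eta^2)}=n^{-1/25600}\le n^{-6\gamma}.
$$
So, outside an event of probability at most $n^{-\gamma}$, at most $n^{1-5\gamma}$ indices $j\le n-k$ satisfy $|Y_{j+k}-Y_j|\ge x$. We now work outside these two events.

Call $j\le n-k$ a \emph{crossing} if $Y_jY_{j+k}<0$. At a crossing with $|Y_{j+k}-Y_j|<x$, one of the two values lies in $(-x,0)$ and the other in $(0,x)$. Each observation takes part in at most two crossings. Hence there are at most $n^{1-5\gamma}+2nM(x)$ crossings.

Suppose that no pair of progressions exists. Then, for one of the two signs, there is no progression of that sign with step $k$ and $2p-1$ terms. Take an index $i$ of that sign. Either $i>n-2pk$, or one of $i,i+k,\dots,i+(2p-3)k$ is a crossing. Each crossing arises in this way from at most $2p$ indices $i$. Therefore
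$$
N\le2p\big(m+n^{1-5\gamma}+2nM(x)\big).
$$
If $N\ge n^{1-\gamma}$, then $2p\le4n^{3\gamma}$ yields $M(x)\ge n^{-5\gamma}\ge\beta$ for large $n$. Proposition \ref{prop:hist} now gives
$$
|\log(\theta^*/\theta)|\le16A\,n^{-1/10+5\gamma}\le n^{-\gamma}.
$$
The three exceptional events have total probability at most $Cn^{-\gamma}$.
\end{proof}

\subsection{Self-similar processes with unknown index}
Now let $Y$ in \eqref{eq:X} be a continuous centered $H$-self-similar Gaussian process whose finite-dimensional distributions on $[1,e]$ are non-singular. Examples are the fractional and bifractional Brownian motions. The estimators in \cite{ITV} use the value of $H$ and observations accumulating at time zero. Thanks to the exponential factor in \eqref{eq:equiv}, neither is needed for $\theta$.

Suppose that we observe $X$ at the times $e^{j/n}$, $1\le j\le n$. For a block $I$, let $c_I$ be its central index divided by $n$. At the lowest level that has two positive blocks $I,I'$ and a negative block $I''$, take the first such blocks and set
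$$
\hat H=\frac{S(X_{I'})-S(X_I)}{c_{I'}-c_I},\qquad
\log\check\theta=S(X_I)-S(X_{I''})-\hat H\,(c_I-c_{I''}).
$$
If there is no such level, set both estimators equal to one.

\begin{corollary}\label{cor:ss}
On the event that $Y$ takes both signs on $[1,e]$, both $\hat H-H$ and $\check\theta-\theta$ are $O_\PP(n^{-1/2})$. If $\alpha_+=\alpha_-$ and $n\ge4$, then $\hat H$ computed from the two blocks of level one, regardless of their signs, is unbiased and has variance at most $C/n$.
\end{corollary}
\begin{proof}
The Lamperti transform $U_j=e^{-Hj/n}Y_{e^{j/n}}$ is stationary, and its variance affects $S$ only through an additive constant. By \eqref{eq:equiv}, on a positive or negative block,
$$
S(X_I)=\log\alpha_\pm+Hc_I+S(U_I).
$$
As in the proof of Theorem \ref{thm:window}, the selected level is eventually bounded on the given event. Thus $|c_{I'}-c_I|$ stays away from zero, and the first claim follows from \eqref{eq:blocks} applied to $U$. If $\alpha_+=\alpha_-$, the displayed identity holds for every block. The second claim then follows from Proposition \ref{prop:conc}, since $p_1\ge n/8$ and $c_{I'}-c_I\ge\frac14$.
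\end{proof}

\subsection{The case of several regions}
Our last application concerns an extension suggested in \cite[Section 4]{ITV}. Let $X_t=g(Y_t)$, where $g$ is continuous, strictly increasing and piecewise affine, with finitely many pieces. The number of pieces, the thresholds and the slopes are unknown. Let $Y$ be continuous and stationary, with non-singular finite-dimensional distributions. Choose $p=o(n)$ with $p/\log n\to\infty$. For $t\in(0,1)$, let $\hat s(t)$ be the statistic $S$ of the first $2p-1$ increments $X_{(j+1)/n}-X_{j/n}$ with $j\ge nt$.

\begin{corollary}
For fixed $t,t'\in(0,1)$, the error
$$
\hat s(t)-\hat s(t')-\log\frac{g'(Y_t)}{g'(Y_{t'})}
$$
is $O_\PP(p^{-1/2})$ and tends to zero almost surely. Consequently, the path of $X$ on $[0,1]$ almost surely determines the path of $Y$ up to an increasing affine map, by a rule that uses neither $g$ nor $r$.
\end{corollary}
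\begin{proof}
Almost surely $Y_t$ is not a threshold. For large $n$, the increments used in $\hat s(t)$ are therefore $g'(Y_t)$ times those of $Y$, and likewise at $t'$. The increments of $Y$ form a stationary Gaussian sequence. Both statements on the error now follow from \eqref{eq:equiv}, Proposition \ref{prop:conc} and the Borel--Cantelli lemma. Letting $t$ run over the rationals, we recover the step function $(g^{-1})'$, up to a constant factor, on a dense subset of the range of $X$. This determines $g^{-1}$ on that range up to an increasing affine map.
\end{proof}

\section{Discussion}\label{sec:discussion}
We have shown that the ratio $\alpha_+/\alpha_-$ can be estimated without mixing, ergodicity or any model for the local behaviour of the driving process. The rate on a fixed interval is optimal over the class of all covariances, and the rate on a long record is optimal up to logarithms. In contrast, the exponent $\gamma$ in Theorem \ref{thm:uniform} is very small, and the content of that theorem is that some polynomial rate is uniform. Proposition \ref{prop:lower} shows that the best uniform exponent is at most $\frac12$. We do not know its value.

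The results assume exact observations. For very smooth processes the Hankel matrices are badly conditioned, so the effect of measurement error needs a separate study. It would also be interesting to know whether an arbitrary increasing $g$ can be recovered from a single path on a bounded interval, for every unknown covariance.

\end{document}
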